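# Gain thresholds and correlation-induced locking in a Givens parametrized adaptive eigenvector algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask which gains allow the Givens parametrized stochastic gradient algorithm to find the dominant eigenvector of an $n\times n$ covariance matrix. The observations are Gaussian, the angles are not clipped, and decreasing gains $\gamma_k$ satisfy mild regularity conditions.

For independent observations and a diagonal covariance matrix with distinct entries, we prove that the algorithm succeeds almost surely if and only if $\sum\gamma_k^d=\infty$. The integer $d$ is read from the ordering of the variances and can be as large as $n-1$. In the same setting with a small fixed gain $\gamma$, the worst-case mean acquisition time is $\gamma^{-d}$ up to a logarithmic factor.

We then give a sufficient condition for the algorithm to lock on a wrong eigenvector, with positive probability, for every regular decreasing gain. Under this condition, locking can last exponentially long at fixed gain. The condition holds for three particular moving average channels, however strong the dominant one, although independent observations with the same covariance matrix give $d=2$. It also holds for an explicit nondiagonal $4\times4$ matrix with independent observations.

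## 1. Introduction

Adaptive eigenvector estimators must maintain a unit norm constraint. Regalia [15] built this constraint into the filter by writing the estimate as a product of Givens rotations and adapting the angles. Delmas [4] analyzed this algorithm through its ordinary differential equation (ODE) and a Lyapunov equation. He concluded that it converges almost surely when $\sum\gamma_k=\infty$ and $\gamma_k\to0$. He also found that correlation between successive observations can lower the misadjustment, and that in his simulations it left the convergence speed unchanged.

The parametrization is singular where a cosine vanishes. There the equilibria need not be isolated, and a wrong eigenvector can be a local maximum in the angles. The ODE then stops, and only the fluctuations of the algorithm can release it. This raises two questions. How slowly must the gain decrease for these fluctuations to succeed? And can a correlation that lowers the misadjustment prevent the release altogether?

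Related work falls into three groups.

- The first proves that stochastic algorithms avoid linearly unstable equilibria [11,13,14]. The equilibria studied here have no unstable direction.
- The second is geometric. Levin, Kileel and Boumal [9] show that a parametrization can create spurious local optima exactly where it is not an open map.
- The third, which is the closest, describes the slow noise-induced motion along a manifold of optima. It goes back to Katzenberger [6] and was developed for stochastic gradients in [2,3,10,16]. This motion need not be a gradient flow [3,10], and correlated noise can contribute to it [12,17]. The limit theorems of [6,10,16] describe one slow time scale over bounded rescaled times. Our questions involve up to $n-1$ nested time scales and an infinite horizon.

Sharp conditions on a schedule are known in other problems, notably simulated annealing [5] and the two-armed bandit algorithm [8]. We know of no published one for this algorithm.

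Our aim is to answer the first question exactly for independent Gaussian observations with a diagonal covariance matrix with distinct entries, and to show by example that the answer to the second is yes. It follows that the global convergence statements of [4] need an additional hypothesis. The local analysis of [4] around a nonsingular solution is not affected.

Section 2 states the model and two tools. Section 3 gives the convergence criterion, and Section 4 the acquisition time at fixed gain. Section 5 gives the locking condition, which is applied in Section 6. Technical proofs are in the appendices.

Vectors and matrices are in bold, $\boldsymbol e_j$ is the $j$th coordinate vector, and $\Delta V=V(k+1)-V(k)$. We write $\mathrm E_k$ for the expectation given the observations before time $k$. The positive constants $C,\delta,\mu$ may change from line to line and depend neither on the time nor on a small fixed gain.

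## 2. Parametrization and assumptions

Let $\boldsymbol x_k\in\mathbb R^n$, $n\ge3$, be a zero mean stationary Gaussian sequence, with $\boldsymbol\Gamma_l=\mathrm E(\boldsymbol x_l\boldsymbol x_0^T)$ and $\boldsymbol\Gamma=\boldsymbol\Gamma_0$. We assume throughout that $\boldsymbol\Gamma_l=\boldsymbol O$ for $|l|>Q$ and that the spectral density matrix is positive definite at every frequency. Independent observations correspond to $Q=0$.

For $\boldsymbol\Theta=(\theta_1,\dots,\theta_{n-1})$, put $c_j=\cos\theta_j$, $s_j=\sin\theta_j$ and

$$\boldsymbol u_n=\boldsymbol e_n,\qquad \boldsymbol u_j=s_j\boldsymbol e_j+c_j\boldsymbol u_{j+1},\qquad \boldsymbol t_j=c_j\boldsymbol e_j-s_j\boldsymbol u_{j+1},\qquad \boldsymbol q=\boldsymbol u_1 .$$

This is the parametrization of the first eigenvector in [4], numbered in reverse order. The vectors $\boldsymbol q,\boldsymbol t_1,\dots,\boldsymbol t_{n-1}$ are orthonormal. With $r_j=c_1\cdots c_{j-1}$ and $\rho_j=r_j^2$, we have $\partial\boldsymbol q/\partial\theta_j=r_j\boldsymbol t_j$. The algorithm is

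$$\boldsymbol\Theta(k+1)=\boldsymbol\Theta(k)+\gamma_k\boldsymbol H(\boldsymbol\Theta(k),\boldsymbol x_k),\qquad H_j=r_j(\boldsymbol q^T\boldsymbol x)(\boldsymbol t_j^T\boldsymbol x),\tag{1}$$

with deterministic $\boldsymbol\Theta(0)$. Its mean field is $\boldsymbol h=\frac12\nabla(\boldsymbol q^T\boldsymbol\Gamma\boldsymbol q)$.

The angles range over $\mathbb R$: we do not treat the clipping test mentioned in a footnote of [4]. When several eigenvectors are estimated, (1) is the autonomous first stage, so its failures are failures of the whole cascade.

A positive gain sequence is called *regular* if it is nonincreasing and

$$\sum_k\gamma_k=\infty,\qquad \gamma_{k+1}/\gamma_k\to1,\qquad \gamma_k\log k\to0 .$$

This includes $\gamma_k=\gamma_0(k+1)^{-\alpha}$ for $0<\alpha\le1$. It implies $\sum_k e^{-\mu/\gamma_k}<\infty$ for every $\mu>0$.

Two tools are proved in Appendix A. The first is a variant of a classical exponential estimate (see [1]), written for a random clock $a_k$.

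**Lemma 1.** *Let the gain be regular or constant. Fix an integer $\nu\ge0$, and put $Y_k=1+\sum_{i=k-\nu}^k\|\boldsymbol x_i\|^2$ and $\mathcal G_k=\sigma(\boldsymbol x_i,\ i<k-\nu-Q)$. Let $a_k\ge0$ be $\mathcal G_k$-measurable, and let $\xi_k$ be a function of $(\boldsymbol x_i)_{i\le k}$ such that*

$$\mathrm E(\xi_k\mid\mathcal G_k)=0,\qquad |\xi_k|\le C\gamma_kY_k,\qquad \xi_k^2\le C\gamma_ka_kY_k^6 .$$

*Then for each $\varepsilon>0$ there is $\mu>0$ such that, for all $l$,*

$$\mathrm P\Big(\exists k>l:\ \Big|\sum_{i=l}^{k-1}\xi_i\Big|>\varepsilon+\varepsilon\sum_{i=l}^{k-1}a_i\Big)\le Ce^{-\mu/\gamma_l}.\tag{2}$$

The event $\gamma_lY_l>\varepsilon$, which allows a large step, obeys the same bound. For regular gains, almost surely only finitely many of these exceptional events occur.

Suppose a quantity has centred increments $\xi_k$, and mean increments at least $\delta a_k$ while it lies in some interval. Take $\varepsilon$ small compared with $\delta$ and with the length of the interval. Outside the exceptional events, the quantity cannot cross the interval downwards, and it cannot stay there forever if $\sum a_k=\infty$. We call this the *barrier argument*.

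**Lemma 2.** *Let $k_0>n$, let $\mathcal N$ be a Borel set, and let $\mathcal U$ be a nonempty open set. Suppose that (1), restarted at time $k_0$ from any point of $\mathcal U$, stays in $\mathcal N$ forever with probability at least $1/2$. Then, from every $\boldsymbol\Theta(0)$, there is a positive probability that $\boldsymbol\Theta(k)\in\mathcal N$ for all $k\ge k_0$.*

## 3. Convergence for uncorrelated channels

In this section and the next, $Q=0$ and $\boldsymbol\Gamma=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$. The variances $\sigma_j$ are distinct, and the largest is $\sigma_p$.

### 3.1. Depth of the covariance matrix

Call $j\le L$ a *record of $L$* if $\sigma_j=\max(\sigma_j,\dots,\sigma_L)$, and let $m_L$ be the number of records of $L$. Call $L$ *blocking* if $L<p$ and $\sigma_L>\min_{i>L}\sigma_i$. The *depth* of $\boldsymbol\Gamma$ is

$$d=1+\max\{m_L:\ L\text{ blocking}\},\tag{3}$$

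with $d=1$ if no index is blocking.

A blocking index is followed by both a larger and a smaller variance, so $d\le n-1$. Equality holds when $\sigma_n>\sigma_1>\sigma_2>\dots>\sigma_{n-1}$.

The intuition behind (3) is the following. Each record holds its cosine near zero, with a mean square of order $\gamma_k$. This misadjustment multiplies the effective gain of all the later angles. Behind $m_L$ records, the effective gain is therefore of order $\gamma_k^{1+m_L}$.

### 3.2. Behaviour of one angle

Put $f_j=\boldsymbol u_j^T\boldsymbol\Gamma\boldsymbol u_j$, so that $f_j=\sigma_js_j^2+c_j^2f_{j+1}$. For a fixed $j<n$, abbreviate

$$\gamma=\gamma_k,\quad s=s_j,\quad c=c_j,\quad a=\gamma\rho_j,\quad \beta=f_{j+1}-\sigma_j,\quad v=\mathrm E_k(\Delta\theta_j)^2 .$$

From (1) and the Gaussian fourth moment formula,

$$\mathrm E_k\Delta\theta_j=-a\beta sc,\qquad \delta\gamma a\le v\le C\gamma a,\qquad |\Delta\theta_j|\le\gamma|r_j|\,\|\boldsymbol x_k\|^2.\tag{4}$$

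Taylor's formula then gives

$$\mathrm E_k\Delta(c^2)=2a\beta s^2c^2+(s^2-c^2)v+O(\gamma^2a).\tag{5}$$

For every $\beta_0>0$ there is $K\ge1$ such that $\psi(\theta_j)=\log(K\gamma+c^2)$ satisfies, for small $\gamma$ held fixed during the step,

$$\mathrm E_k\Delta\psi\ge a\big[\delta s^2-C\sqrt\gamma-C\gamma^{-1}c^2\,1_{\{\beta<\beta_0\}}\big].\tag{6}$$

The same inequality holds with $s$ and $c$ exchanged and $\beta$ replaced by $-\beta$.

The total effective gain at position $j$ is $T_j=\sum_k\gamma_k\rho_j(k)$, and $\infty=T_1\ge\dots\ge T_n$. Appendix B proves (6) and the next two lemmas, which hold almost surely for regular gains.

**Lemma 3.** *Suppose $T_j=\infty$. If $\liminf f_{j+1}>\sigma_j$, then $s_j\to0$. If $\limsup f_{j+1}<\sigma_j$, then $c_j\to0$.*

**Lemma 4.** *For every integer $m\ge1$, $\sum\gamma_k^m\rho_{j+1}<\infty$ implies $\sum\gamma_k^{m+1}\rho_j<\infty$. Moreover, if $T_j=\infty$ and $T_{j+1}<\infty$, then $c_j\to0$.*

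### 3.3. Behaviour of the coupled angles

*Identification of the limit.* Let the gain be regular, and let $L$ be the largest index with $T_L=\infty$. Either $L=n$, or $c_L\to0$ by Lemma 4. In both cases $f_L\to\sigma_L$.

Apply Lemma 3 successively to $j=L-1,\dots,1$. We obtain $f_j\to\max(\sigma_j,\dots,\sigma_L)$, with $c_j\to0$ if $j$ is a record of $L$ and $s_j\to0$ otherwise. Since the steps tend to zero, $\boldsymbol q(k)$ converges to one of $\pm\boldsymbol e_i$, where $\sigma_i=\max(\sigma_1,\dots,\sigma_L)$.

Suppose $i\ne p$, so that $L<p$. Then $L$ is blocking. Otherwise $f_{L+1}\ge\min_{j>L}\sigma_j>\sigma_L$, and Lemma 3 would contradict $c_L\to0$.

Now start from $\sum\gamma_k\rho_{L+1}<\infty$ and lower the index of $\rho$ one unit at a time. At a record, Lemma 4 preserves convergence at the cost of one more power of $\gamma_k$. At any other index, $c_j^2\to1$ preserves it at no cost. Since $\rho_1=1$, we reach $\sum\gamma_k^{1+m_L}<\infty$. A wrong limit therefore requires $\sum\gamma_k^d<\infty$.

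*Probability of locking.* Let $d\ge2$, and let $L$ be blocking with $m_L=d-1$. Define a point $\bar{\boldsymbol\Theta}$ as follows. Its angles are $\pi/2$ at the records of $L$ and $0$ at the other indices $j\le L$. The remaining angles are chosen so that $f_{L+1}=\min_{i>L}\sigma_i$.

Let $\mathcal N$ be a fixed small open cube centred at $\bar{\boldsymbol\Theta}$. On $\mathcal N$, we have $(\boldsymbol q^T\boldsymbol e_p)^2<1/2$. Also, $f_{j+1}-\sigma_j$ is at most $-\delta$ at the records and at least $\delta$ at the other indices $j\le L$.

Take a regular or constant gain with $\gamma_{k_0}$ small. Start at time $k_0$ within a small distance $\varepsilon$ of $\bar{\boldsymbol\Theta}$. Let $\tau_{\mathcal N}$ be the exit time from $\mathcal N$, and fix $k_1>k_0$.

By (4), each angle with $j\le L$ drifts towards its central value. By the barrier argument, one of them causes an exit by time $k_1$ with probability at most $C\sum_{k_0\le k<k_1}e^{-\mu/\gamma_k}$.

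For the other angles, put

$$U(j,m)=\mathrm E\sum_{k_0\le k<\min(\tau_{\mathcal N},k_1)}\gamma_k^m\rho_j(k).$$

At a record, (5) gives $\mathrm E_k\Delta(c_j^2)\le-\delta\gamma_k\rho_{j+1}+C\gamma_k^2\rho_j$ on $\mathcal N$. Multiplying by the nonincreasing weights $\gamma_k^{m-1}$ and summing by parts, we get

$$\delta\,U(j+1,m)\le\varepsilon^2+C\,U(j,m+1).$$

At the other indices we use $U(j+1,m)\le U(j,m)$. Hence

$$U(L+1,1)\le C\Big(\varepsilon^2+\sum_{k_0\le k<k_1}\gamma_k^d\Big).$$

For $j>L$, (4) shows that $C\,U(L+1,1)$ bounds both the expected sum of the absolute mean increments of $\theta_j$ and the variance of its martingale part. The inequalities of Markov and Doob, together with $e^{-\mu/\gamma}\le C\gamma^d$, yield

$$\mathrm P(\tau_{\mathcal N}\le k_1)\le C\Big(\varepsilon^2+\sum_{k_0\le k<k_1}\gamma_k^d\Big).\tag{7}$$

If $\sum\gamma_k^d<\infty$, this is at most $1/2$ for all $k_1$, once $\varepsilon$ is small and $k_0$ is large. Lemma 2 then applies. We have proved the following.

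**Result 1.** *Let the observations be independent, with a diagonal covariance matrix with distinct entries and depth $d$. For every regular gain and every initial value, $\boldsymbol q(k)$ converges almost surely to an eigenvector. The limit is almost surely the dominant eigenvector, up to sign, if and only if*

$$\sum_k\gamma_k^{\,d}=\infty .$$

*In particular, a regular gain succeeds for all such matrices of order $n$ if and only if $\sum\gamma_k^{n-1}=\infty$.*

For $\gamma_k=\gamma_0(k+1)^{-\alpha}$, the condition is $\alpha\le1/d$, with the endpoint included.

Under the customary assumption $\sum\gamma_k^2<\infty$, almost sure success requires $d=1$. This means that the variances before $\sigma_p$ are the $p-1$ smallest, in increasing order. Only $0!+1!+\dots+(n-1)!$ of the $n!$ orderings have this property, a proportion asymptotic to $1/n$.

## 4. Acquisition time for a fixed gain

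Let $\gamma_k=\gamma$ and fix $0<\varepsilon_0\le1/2$. With $\boldsymbol q_*$ the dominant unit eigenvector, the *acquisition time* is

$$\tau=\min\{k:\ (\boldsymbol q(k)^T\boldsymbol q_*)^2\ge1-\varepsilon_0\}.$$

For $d\ge2$, (7) with $k_0=0$ shows that $\tau\ge\delta\gamma^{-d}$ with probability at least $1/2$, on an open set of initial values. For $d=1$ the same is true near any wrong coordinate axis, because the mean length of a step is $O(\gamma)$. Appendix C proves an upper bound with the same exponent.

**Result 2.** *Let the observations be as in Result 1. For all sufficiently small $\gamma$,*

$$\delta\,\gamma^{-d}\le\sup_{\boldsymbol\Theta(0)}\mathrm E\,\tau\le C\,\gamma^{-d}\log(1/\gamma).$$

*The lower bound holds on a nonempty open set of initial values that does not depend on $\gamma$.*

A permutation of the channels leaves all eigenvalue gaps unchanged, yet it can move the exponent from $1$ to $n-1$.

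## 5. Locking for every regular gain

We return to a general $\boldsymbol\Gamma$ and a general $Q$. Write $\boldsymbol\Theta=(\boldsymbol\Theta^\circ+\boldsymbol y,\eta)$, where $\boldsymbol y\in\mathbb R^{n-2}$, $\eta=\theta_{n-1}$ and $\cos\theta^\circ_{n-2}=0$. At $\boldsymbol y=\boldsymbol 0$, the estimate is a vector $\boldsymbol q^\circ$ that does not depend on $\eta$, and $H_\eta=0$.

Assume that $\boldsymbol\Gamma\boldsymbol q^\circ=\lambda\boldsymbol q^\circ$. Let $\boldsymbol J(\eta)=\partial\boldsymbol q/\partial\boldsymbol y$ at $\boldsymbol y=\boldsymbol 0$, and put $\boldsymbol A(\eta)=\boldsymbol J^T(\lambda\boldsymbol I-\boldsymbol\Gamma)\boldsymbol J$. Since

$$\lambda-\boldsymbol q^T\boldsymbol\Gamma\boldsymbol q=(\boldsymbol q-\boldsymbol q^\circ)^T(\lambda\boldsymbol I-\boldsymbol\Gamma)(\boldsymbol q-\boldsymbol q^\circ),$$

the mean field satisfies

$$\boldsymbol h_y=-\boldsymbol A\boldsymbol y+O(\|\boldsymbol y\|^2),\qquad h_\eta=-\tfrac12\boldsymbol y^T\boldsymbol A'\boldsymbol y+O(\|\boldsymbol y\|^3),\tag{8}$$

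where the prime denotes $\mathrm d/\mathrm d\eta$.

Where $\boldsymbol A$ is positive definite, define $\boldsymbol\Sigma(\eta)$ by the Lyapunov equation of [4], taken at this wrong equilibrium:

$$\boldsymbol A\boldsymbol\Sigma+\boldsymbol\Sigma\boldsymbol A=\boldsymbol R,\qquad \boldsymbol R=\sum_{l=-Q}^{Q}\mathrm E\big[\boldsymbol H_y(\boldsymbol x_l)\boldsymbol H_y(\boldsymbol x_0)^T\big].\tag{9}$$

Then set

$$b(\eta)=-\tfrac12\mathrm{Tr}(\boldsymbol A'\boldsymbol\Sigma)+\sum_{l=1}^Q\mathrm E\big[\nabla_yH_\eta(\boldsymbol x_l)^T\boldsymbol H_y(\boldsymbol x_0)\big].\tag{10}$$

In (9) and (10), the fields are evaluated at $\boldsymbol y=\boldsymbol 0$.

One may read $\gamma^2b$ as the mean displacement of $\eta$ per step. The first term averages (8) over the misadjustment of $\boldsymbol y$, as in [2,6,10]. The second is a correction of Wong–Zakai type [17], which vanishes for independent observations. Appendix D shows that a restoring sign of $b$ controls the algorithm over an infinite horizon.

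**Result 3.** *Suppose that $\boldsymbol A$ is positive definite on $[\eta_-,\eta_+]$ and that $b(\eta_-)>0>b(\eta_+)$.*

*(a) For every regular gain and every initial value, $\boldsymbol q(k)\to\boldsymbol q^\circ$ with positive probability.*

*(b) There are $\mu>0$ and a nonempty open set of initial values from which, for every small enough fixed gain $\gamma$,*

$$\mathrm P\big(\|\boldsymbol q(k)-\boldsymbol q^\circ\|\le\tfrac12\ \text{ for all }k\le e^{\mu/\gamma}\big)\ge1-e^{-\mu/\gamma}.$$

*(c) There is $\delta_0>0$ such that (b) remains true for every model of Section 2, with the same $Q$, whose matrices $\boldsymbol\Gamma_l$ are within $\delta_0\sqrt\gamma$ of the given ones.*

The vector $\boldsymbol q^\circ$ ends with two zeros, which is not a generic property of an eigenvector. Part (c) shows that, at fixed gain, these zeros need only be approximate.

## 6. Two special cases

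### 6.1. Correlated observations

Take $n=3$ and three mutually independent channels with autocovariances $\varphi_i(l)$. Let their variances $\sigma_i=\varphi_i(0)$ satisfy $\sigma_2<\sigma_1<\sigma_3$, and put

$$\Lambda_i=\sum_l\varphi_1(l)\varphi_i(l),\qquad i=2,3 .$$

Choose $\theta_1=\pi/2+y$, so that $\boldsymbol q^\circ=\boldsymbol e_1$, and write $\boldsymbol u=(0,\sin\eta,\cos\eta)^T$. At $y=0$,

$$H_y=-(\boldsymbol e_1^T\boldsymbol x)(\boldsymbol u^T\boldsymbol x),\qquad \partial_yH_\eta=-(\boldsymbol e_1^T\boldsymbol x)(\boldsymbol u'^T\boldsymbol x).$$

Therefore

$$A=\sigma_1-\sigma_2\sin^2\eta-\sigma_3\cos^2\eta,\qquad R=\Lambda_2\sin^2\eta+\Lambda_3\cos^2\eta,\qquad \Sigma=\frac{R}{2A}.$$

The second term of (10) equals $\sum_{l\ge1}\varphi_1(l)\,\boldsymbol u'^T\boldsymbol\Gamma_l\boldsymbol u=(R'+\sigma_1A')/4$. Adding the first term, $-A'R/(4A)$, gives

$$b(\eta)=\frac{\sin2\eta}{4}\left[\sigma_1(\sigma_3-\sigma_2)-\frac{(\sigma_3-\sigma_1)\Lambda_2+(\sigma_1-\sigma_2)\Lambda_3}{A(\eta)}\right].$$

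We have $A(\pi/2)=\sigma_1-\sigma_2>0$. If the bracket is positive at $\pi/2$, Result 3 applies on a small interval around this point.

**Result 4.** *For three mutually independent channels with $\sigma_2<\sigma_1<\sigma_3$, the conclusions of Result 3 hold for the wrong eigenvector $\boldsymbol e_1$ whenever*

$$(\sigma_3-\sigma_1)\Lambda_2+(\sigma_1-\sigma_2)\Lambda_3<\sigma_1(\sigma_1-\sigma_2)(\sigma_3-\sigma_2).\tag{11}$$

Independent observations have $\Lambda_i=\sigma_1\sigma_i$ and never satisfy (11). By Parseval's relation, $\Lambda_i$ measures the spectral overlap of channels $1$ and $i$. Condition (11) holds when these overlaps are small.

For example, let $w,w',w''$ be independent unit white Gaussian noises, and let

$$\boldsymbol x_k=\big(2w_k+w_{k-1},\ \ w'_k,\ \ \alpha(2w''_k-w''_{k-1})\big)^T,\qquad\alpha>1 .\tag{12}$$

Then $\boldsymbol\Gamma=\mathrm{diag}(5,1,5\alpha^2)$, $\Lambda_2=5$ and $\Lambda_3=17\alpha^2$. Condition (11) reads $93\alpha^2-25<100\alpha^2-20$, which is true however strong the dominant channel is. With independent observations, the same matrix has depth $2$.

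At the correct solution $\boldsymbol\Theta=\boldsymbol 0$, the two models have the same diagonal derivative of the mean field. The covariance of the field is $\alpha^2\mathrm{diag}(17,5)$ for (12) and $\alpha^2\mathrm{diag}(25,5)$ for independent observations. The Lyapunov equation of [4] thus assigns the *smaller* misadjustment to (12). Results 1, 2 and 4 give the opposite ranking for global behaviour:

| | Independent observations | Model (12) |
|---|---|---|
| Regular gains that succeed almost surely | those with $\sum\gamma_k^2=\infty$ | none |
| Worst-case mean acquisition time | at most $C\gamma^{-2}\log(1/\gamma)$ | at least $e^{\mu/\gamma}$ |

### 6.2. Independent observations with a nondiagonal covariance matrix

The diagonal assumption in Results 1 and 2 cannot simply be removed. Take $n=4$, $Q=0$, $\lambda=500$ and $\boldsymbol\Gamma=\lambda\boldsymbol I-\boldsymbol M$, where the symmetric matrix $\boldsymbol M$ is defined by

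$$\boldsymbol v^T\boldsymbol M\boldsymbol v=(v_1-v_2+6v_3-18v_4)^2+v_4(8v_4-v_3).\tag{13}$$

This form is at most $371\|\boldsymbol v\|^2$, so $\boldsymbol\Gamma$ is positive definite. The matrix $\boldsymbol M$ has two positive eigenvalues, one negative eigenvalue, and the null vector $\boldsymbol q^\circ=(1,1,0,0)^T/\sqrt2$. Thus $\boldsymbol q^\circ$ is the second eigenvector of $\boldsymbol\Gamma$.

Take $\boldsymbol\Theta^\circ=(\pi/4,\pi/2)$, and put

$$z=18\cos\eta-6\sin\eta,\qquad P=\cos^2\eta\,(8-\tan\eta),\qquad \boldsymbol D=\boldsymbol J^T\boldsymbol J=\mathrm{diag}(1,\tfrac12).$$

Then

$$\boldsymbol A=\begin{bmatrix}2&z\\ z&(z^2+P)/2\end{bmatrix},\qquad\det\boldsymbol A=P,\qquad \boldsymbol R=\lambda\boldsymbol J^T\boldsymbol\Gamma\boldsymbol J=\lambda^2\boldsymbol D-\lambda\boldsymbol A .$$

With $\tilde{\boldsymbol A}=(\mathrm{Tr}\boldsymbol A)\boldsymbol I-\boldsymbol A$, so that $\boldsymbol A\tilde{\boldsymbol A}=P\boldsymbol I$, the solution of (9) is

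$$\boldsymbol\Sigma=\lambda^2\,\frac{P\boldsymbol D+\tilde{\boldsymbol A}\boldsymbol D\tilde{\boldsymbol A}}{2P\,\mathrm{Tr}\boldsymbol A}-\frac\lambda2\boldsymbol I .$$

Substitution in (10) gives

$$\frac{8b}{\lambda}=\frac{\lambda F}{P(4+z^2+P)}+2zz'+P',\qquad F=2zz'P-P'(P+2z^2+4).$$

We have $P>0$ for $1\le\tan\eta\le2$. The exact values at the endpoints are:

| $\tan\eta$ | $z^2$ | $2zz'$ | $P$ | $P'$ | $F$ |
|---|---|---|---|---|---|
| 1 | 72 | −288 | 3.5 | −8 | 204 |
| 2 | 7.2 | −100.8 | 1.2 | −5.8 | −7.28 |

At the first endpoint, $8b/\lambda=102000/278.25-296>0$. At the second, every term is negative. Result 3 therefore applies.

**Result 5.** *For independent observations with the covariance matrix defined by (13), the conclusions of Result 3 hold for the second eigenvector. In particular, no regular gain finds the dominant eigenvector almost surely.*

Unlike (12), this example has a very small gap between its two largest eigenvalues.

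## 7. Conclusion

For independent Gaussian observations with a diagonal covariance matrix with distinct entries, we obtained the exact condition $\sum\gamma_k^d=\infty$ on a regular gain. We also obtained the fixed gain acquisition time up to a logarithmic factor. Both are governed by the ordering of the channels.

Outside this class, the fluctuations can hold the algorithm on a wrong eigenvector for every regular gain. A time correlation can cause this while leaving the ODE unchanged and reducing the misadjustment at the correct solution. Our locking conditions are sufficient, and we have not shown them to be necessary.

## Appendix A. Proof of Lemmas 1 and 2

*Lemma 1.* The variable $Y_i$ is independent of $\mathcal G_i$ and has an exponential moment. Take $t=\pm\kappa/\gamma_l$ with $\kappa$ small. For $i\ge l$,

$$\mathrm E(e^{t\xi_i}\mid\mathcal G_i)\le1+t^2\,\mathrm E(\xi_i^2e^{|t\xi_i|}\mid\mathcal G_i)\le1+Ct^2\gamma_ia_i\le e^{\varepsilon|t|a_i}.$$

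Let $N=\nu+Q+1$, so that $\xi_i$ is $\mathcal G_{i+N}$-measurable. Along each residue class modulo $N$, the process $\exp\sum(t\xi_i-\varepsilon|t|a_i)$ is a positive supermartingale. It exceeds $e^{\varepsilon|t|/N}$ with probability at most $e^{-\varepsilon\kappa/(N\gamma_l)}$. A union bound over the classes and the two signs gives (2). ∎

*Lemma 2.* The spectral density is bounded below. Hence $\boldsymbol x_k$ has the law of a stationary Gaussian sequence plus an independent nondegenerate white noise. Given all the other observations, $\boldsymbol x_k$ therefore has an everywhere positive density.

Use the orthonormal coordinates $\boldsymbol q^T\boldsymbol x_k,\boldsymbol t_1^T\boldsymbol x_k,\dots,\boldsymbol t_{n-1}^T\boldsymbol x_k$. If $r_j(k)\ne0$, then by (1) the conditional law of $(\Delta\theta_1,\dots,\Delta\theta_j)$ is equivalent to Lebesgue measure. By induction, $r_j(k)\neq0$ almost surely for $k\ge j-1$. So the law of $\boldsymbol\Theta(k_0)$, given $(\boldsymbol x_i)_{i\ne k_0-1}$, is equivalent to Lebesgue measure.

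Consider the set of points of $\mathcal U$ from which the restarted path stays in $\mathcal N$. It depends only on $(\boldsymbol x_i)_{i\ge k_0}$. By Fubini's theorem, it has positive measure with positive probability. It therefore contains $\boldsymbol\Theta(k_0)$ with positive probability. ∎

## Appendix B. Proof of relation (6) and of Lemmas 3 and 4

*Relation (6).* With $Z=K\gamma+c^2$, we have

$$\psi'=-\frac{2sc}{Z},\qquad \frac{\psi''}2=\frac{1-2c^2}{Z}-\frac{2s^2c^2}{Z^2},\qquad |\psi^{(i)}|\le C\gamma^{-i/2}\quad(i=1,2,3).$$

Taylor's formula and (4) give

$$\mathrm E_k\Delta\psi\ge\frac aZ\Big[\Big(2\beta-\frac CK\Big)s^2c^2+\delta\gamma\Big]-C\sqrt\gamma\,a,$$

where the first constant $C$ does not depend on $K$. Choose $K$ with $C/K\le\beta_0$. If $\beta\ge\beta_0$, the bracket is at least a positive constant times $s^2Z$. If $\beta<\beta_0$, the additional loss is at most $Cac^2/Z\le Cac^2/\gamma$. The substitution $\theta_j\mapsto\pi/2-\theta_j$ gives the exchanged version. ∎

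*Lemma 3.* By symmetry, it is enough to consider the event that $T_j=\infty$ and $\beta\ge\beta_0$ eventually, for a fixed rational $\beta_0>0$. Put $X_k=c_j^2(k)$ and $a_k=\gamma_k\rho_j(k)$.

By (5), on each compact subinterval of $(0,1)$ the mean increment of $X_k$ is eventually at least $\delta a_k$. By the barrier argument, $X_k$ converges to $0$ or $1$. We must exclude the limit $0$.

Suppose $X_k\to0$, and put

$$Z_k=K\gamma_k+X_k,\qquad W_k=\log\frac{K\gamma_k+X_{k+1}}{K\gamma_k+X_k},\qquad S_k=\sum_{i<k}W_i .$$

By (6), $\mathrm E_kW_k\ge\delta a_k$ eventually. The bound on $\psi'$ gives $\mathrm E_kW_k^2\le Ca_k$. By the strong law for martingales, $S_k\to\infty$.

Let $l$ be the last time at which $S$ attains its minimum. Then $\omega=\inf_{k>l}(S_k-S_l)$ is positive. Iterating the identity $Z_{k+1}=e^{W_k}Z_k-K(\gamma_k-\gamma_{k+1})$ gives

$$Z_ke^{S_l-S_k}=Z_l-K\sum_{i=l}^{k-1}(\gamma_i-\gamma_{i+1})e^{S_l-S_{i+1}}\ge K\gamma_l(1-e^{-\omega})>0 .$$

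Hence $Z_k\to\infty$, which is impossible. ∎

*Lemma 4.* Since $\rho_{j+1}=\rho_jX_k$, relations (4) and (5) give, for large $k$,

$$\delta\gamma_k^2\rho_j-C\gamma_k\rho_{j+1}\le\mathrm E_k\Delta X\le C\gamma_k^2\rho_j+C\gamma_k\rho_{j+1}.\tag{14}$$

Summation by parts shows that the partial sums of $\gamma_k^{m-1}\Delta X$ are bounded. Their martingale increments have conditional variances at most $C\gamma_k^{2m}\rho_j\le C\gamma_k^{m+1}\rho_j$.

If $\sum\gamma_k^m\rho_{j+1}$ were finite and $\sum\gamma_k^{m+1}\rho_j$ infinite, then (14) and the strong law would send these partial sums to infinity. This proves the first assertion.

If $T_{j+1}<\infty$, the case $m=1$ gives $\sum\gamma_k^2\rho_j<\infty$. The mean increments and the conditional variances of $X_k$ are then summable, so $X_k$ converges. When $T_j=\infty$, the limit must be zero, because $\sum a_kX_k=T_{j+1}<\infty$. ∎

## Appendix C. Proof of the upper bound in Result 2

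Replace $\tau$ by $\min(\tau,N)$. No constant below depends on $N$ or on $\boldsymbol\Theta(0)$. Put

$$T=\gamma\,\mathrm E\tau,\qquad\Omega=(1+\gamma^nT)\log(1/\gamma),\qquad \langle S\rangle_j=\mathrm E\sum_{k<\tau}\gamma\rho_j\,1_{\{\boldsymbol\Theta(k)\in S\}} .$$

With $a=\gamma\rho_j$, the increment $\boldsymbol\Delta$ of $(\theta_j,\dots,\theta_{n-1})$ satisfies

$$\mathrm E_k\boldsymbol\Delta=\tfrac12a\nabla f_j,\qquad \mathrm E_k\|\boldsymbol\Delta\|^i\le C\gamma^{i-1}a\quad(2\le i\le n+1).\tag{15}$$

*Time spent at regular values.* At a critical point of $f_j$, either $f_j=\sigma_j$, or $s_j=0$ and $f_{j+1}$ is critical. So the critical values of $f_j$ are among the $\sigma_i$.

Let $I$ be a compact interval that contains no $\sigma_i$. Enclose it in the interior of another such interval $[\alpha,\alpha']$. Put $w(f)=(f-\alpha)_+(\alpha'-f)_+$ and $V=g(f_j)$, where $g'=w^n$.

The Hessian of $V$ is bounded by $Cw(f_j)^{n-1}$, and $w(f_j)$ is Lipschitz. By (15),

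$$\mathrm E_k\Delta V\ge a(\delta w^n-C\gamma w^{n-1}-C\gamma^n)\ge a(\tfrac12\delta w^n-C\gamma^n).$$

Since $V$ is bounded, summation gives

$$\langle f_j\in I\rangle_j\le C(1+\gamma^nT).\tag{16}$$

*Induction on the position.* For $\lambda<\max_{i\ge j}\sigma_i$, put $B_j(\lambda)=\langle f_j\le\lambda\rangle_j$. Consider the indices $L\ge j$ such that

$$\max(\sigma_j,\dots,\sigma_L)\le\lambda,\qquad\sigma_L>\min_{i>L}\sigma_i .$$

Let $D_j(\lambda)$ be the largest number of records that such an $L$ has in $\{j,\dots,L\}$, or $0$ if there is no such $L$. We prove by downward induction on $j$ that

$$B_j(\lambda)\le C\gamma^{-D_j(\lambda)}\,\Omega .\tag{17}$$

For $j=n$ the left side is zero. For $j<n$, choose $\lambda<\lambda_0<\lambda_1<\lambda_2<\lambda_3$ with no $\sigma_i$ in $(\lambda,\lambda_3]$. Let $\chi$ be smooth, equal to $1$ below $\lambda_1$ and to $0$ above $\lambda_2$. Put $V=\chi(f_j)\psi(\theta_j)$, where $\psi$ is either of the two functions in (6). Then $|V|\le C\log(1/\gamma)$, and there are three cases.

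- If $f_j\le\lambda_0$, then $\Delta V=\Delta\psi$ unless $\|\boldsymbol\Delta\|\ge\delta$. By (15), this exception has conditional probability at most $C\gamma^na$.
- If $f_j\ge\lambda_3$, then $\Delta V=0$, with the same exception.
- In between, $|\mathrm E_k\Delta V|\le Ca\log(1/\gamma)$. Indeed $|\psi'\,\mathrm E_k\Delta\theta_j|\le Ca$, and the Hessian of $V$ is $O(1/\gamma)$.

Summing and using (16), we obtain

$$\mathrm E\sum_{k<\tau}1_{\{f_j\le\lambda_0\}}\,\mathrm E_k\Delta\psi\le C\Omega.\tag{18}$$

Suppose first that $\sigma_j>\lambda$. On $\{f_j\le\lambda_0\}$ we have $c_j^2(\sigma_j-f_{j+1})\ge\sigma_j-\lambda_0>0$, so both factors are bounded below. The exchanged version of (6) gives $\mathrm E_k\Delta\psi\ge\delta a$. Hence $B_j(\lambda)\le C\Omega$ by (18).

Suppose now that $\sigma_j\le\lambda$. Choose $\beta_0$ with no $\sigma_i$ in $(\sigma_j,\sigma_j+\beta_0]$. On $\{f_j\le\lambda_0\}$, a small enough value of $s_j^2$ forces $c_j^2\ge1/2$ and $f_{j+1}\le\lambda_1$. So on this set

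$$s_j^2\ge\delta\big(1-2c_j^2\,1_{\{f_{j+1}\le\lambda_1\}}\big).$$

Insert this in (6), and use $ac_j^2=\gamma\rho_{j+1}$ and (18). For small $\gamma$,

$$B_j(\lambda)\le C\big[\Omega+B_{j+1}(\lambda_1)+\gamma^{-1}B_{j+1}(\sigma_j+\beta_0)\big].$$

Both thresholds on the right are below $\max_{i>j}\sigma_i$, and $D_{j+1}(\lambda_1)\le D_j(\lambda)$. If $\sigma_j<\min_{i>j}\sigma_i$, the last term vanishes.

Otherwise $1+D_{j+1}(\sigma_j+\beta_0)\le D_j(\lambda)$. Indeed, $L=j$ is allowed in $D_j(\lambda)$. Every $L$ allowed in $D_{j+1}(\sigma_j+\beta_0)$ is also allowed there, and has $j$ as an additional record. This proves (17).

*End of the proof.* Before time $\tau$, we have $f_1\le\lambda$ for some fixed $\lambda$ strictly between the two largest variances. For this value, $B_1(\lambda)=T$ and $D_1(\lambda)=d-1$. Thus

$$T\le C\gamma^{1-d}(1+\gamma^nT)\log(1/\gamma).$$

Since $d\le n-1$, the term in $T$ on the right can be absorbed for small $\gamma$. Letting $N\to\infty$ gives the bound. ∎

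## Appendix D. Proof of Result 3

We use perturbed test functions, in the spirit of [7]. For a smooth function $V$, put $g(\boldsymbol\Theta,\boldsymbol x)=\nabla V^T\boldsymbol H$ and

$$\mathcal L_1V=\nabla V^T\boldsymbol h,\qquad \mathcal L_2V=\tfrac12\mathrm E\big[\boldsymbol H^T\nabla^2V\boldsymbol H\big]+\sum_{l=1}^Q\mathrm E\big[\nabla g(\boldsymbol\Theta,\boldsymbol x_l)^T\boldsymbol H(\boldsymbol\Theta,\boldsymbol x_0)\big].$$

*Three test functions.* Let $\boldsymbol N_\pm$ be the symmetric solution of $\boldsymbol A\boldsymbol N+\boldsymbol N\boldsymbol A=-\boldsymbol A'/2$ at $\eta_\pm$. For $\kappa>0$, define

$$V_0=\|\boldsymbol y\|^2,\qquad V_\pm=\pm\big(\eta-\eta_\pm+\boldsymbol y^T\boldsymbol N_\pm\boldsymbol y\big)+\kappa\|\boldsymbol y\|^2 .$$

For each of them, $|g|\le C\|\boldsymbol y\|\|\boldsymbol x\|^2$ on bounded sets. By (8),

$$\mathcal L_1V_\pm=-2\kappa\,\boldsymbol y^T\boldsymbol A\boldsymbol y+O\big(|\eta-\eta_\pm|\,\|\boldsymbol y\|^2+\|\boldsymbol y\|^3\big).$$

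At $\boldsymbol y=\boldsymbol 0$ we have $H_\eta=0$. There $\mathcal L_2\eta$ is the second term of (10), and $\mathcal L_2(\boldsymbol y^T\boldsymbol N\boldsymbol y)=\mathrm{Tr}(\boldsymbol N\boldsymbol R)$ for every symmetric $\boldsymbol N$. By (9), $\mathrm{Tr}(\boldsymbol N_\pm\boldsymbol R)=-\frac12\mathrm{Tr}(\boldsymbol A'\boldsymbol\Sigma)$ at $\eta_\pm$. Hence

$$\mathcal L_2V_\pm(\boldsymbol 0,\eta_\pm)=\pm b(\eta_\pm)+\kappa\,\mathrm{Tr}\boldsymbol R(\eta_\pm).$$

Fix $\kappa$ so small that both values are negative. Then there are $\delta>0$ and $0<\zeta<(\eta_+-\eta_-)/2$ such that, for $\|\boldsymbol y\|\le\zeta$,

$$\begin{aligned}
&\mathcal L_1V_\pm\le-\delta\|\boldsymbol y\|^2,\quad \mathcal L_2V_\pm\le-\delta&&\text{if }|\eta-\eta_\pm|\le\zeta,\\
&\mathcal L_1V_0\le-\delta\|\boldsymbol y\|^2&&\text{if }\eta_-\le\eta\le\eta_+ .
\end{aligned}\tag{19}$$

Choose $\zeta'\le\zeta$ so small that $\|\boldsymbol y\|\le2\zeta'$ implies $\|\boldsymbol q-\boldsymbol q^\circ\|\le1/2$ and $|V_\pm\mp(\eta-\eta_\pm)|\le\zeta/10$. Put

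$$\mathcal N=\{\|\boldsymbol y\|<\zeta',\ \eta_-<\eta<\eta_+\},\qquad \mathcal U=\{\|\boldsymbol y\|<\zeta'/2,\ \eta_-+\zeta<\eta<\eta_+-\zeta\}.$$

Modify the test functions far from $\mathcal N$ so that their derivatives are bounded.

*Averaging.* Let $V$ be one of the three functions, and take $Y_k$ with $\nu=2Q$. Expand $\Delta V$ to second order, and expand $g(\boldsymbol\Theta(k),\boldsymbol x_k)$ around $\boldsymbol\Theta(k-Q)$. In the second order terms, replace all angles by $\boldsymbol\Theta(k-2Q)$ and all gains by $\gamma_k$. This gives

$$\Delta V=\gamma_k\,g(\boldsymbol\Theta(k-Q),\boldsymbol x_k)+\gamma_k^2\,G_k(\boldsymbol\Theta(k-2Q))+e_k,$$

where

$$G_k(\boldsymbol\Theta)=\tfrac12(\boldsymbol H^T\nabla^2V\boldsymbol H)(\boldsymbol\Theta,\boldsymbol x_k)+\sum_{l=1}^Q\nabla g(\boldsymbol\Theta,\boldsymbol x_k)^T\boldsymbol H(\boldsymbol\Theta,\boldsymbol x_{k-l})$$

and $|e_k|\le\omega_k\gamma_k^2Y_k^2+C\gamma_k^3Y_k^3$. The deterministic sequence $\omega_k$ tends to zero for regular gains and is zero for a fixed gain.

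In each of the first two terms, the delayed angles are independent of the observations that appear explicitly. We apply Lemma 1 to the centred versions of the following three sequences. The first two are set to zero when their delayed angles are outside $\mathcal N$.

1. The first term, with $\nu=0$ and $a_k=\gamma_k\|\boldsymbol y(k-Q)\|^2$. Its conditional mean is $\gamma_k\mathcal L_1V(\boldsymbol\Theta(k-Q))$.
2. The second term, restricted to the event $\gamma_k\sum_{i=k-Q}^k\|\boldsymbol x_i\|^2\le1$, with $\nu=Q$ and $a_k=\gamma_k^2$. Its conditional mean is $\gamma_k^2[\mathcal L_2V(\boldsymbol\Theta(k-2Q))+o(1)]$.
3. The bound on $|e_k|$, restricted to the event $\gamma_kY_k\le1$, with $\nu=2Q$ and $a_k=\gamma_k^2$. Its mean is $o(\gamma_k^2)$.

Fix $\varepsilon>0$ and let $\gamma_{k_0}$ be small. Outside an event of probability at most

$$C\sum_{k_0\le l<k_1}e^{-\mu/\gamma_l},\tag{20}$$

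the restrictions are inactive and all steps between $k_0$ and $k_1$ have length at most $\varepsilon$. Moreover, writing $V(k)=V(\boldsymbol\Theta(k))$,

$$V(k)-V(l)\le\varepsilon+\sum_{i=l}^{k-1}\Big\{\gamma_i\big(\mathcal L_1V+\varepsilon\|\boldsymbol y\|^2\big)(\boldsymbol\Theta(i-Q))+\gamma_i^2\big(\mathcal L_2V(\boldsymbol\Theta(i-2Q))+\varepsilon\big)\Big\}\tag{21}$$

for all $k_0+2Q\le l<k\le k_1$, up to and including the exit time from $\mathcal N$.

*Absence of exit.* Start in $\mathcal U$ at time $k_0$, with $\varepsilon$ small compared with $\delta$, $\zeta'^2$ and $\zeta'/(Q+1)$.

Suppose the path exits through $\eta\ge\eta_+$ by time $k_1$. Let $l$ be the last earlier time with $\eta\le\eta_+-\zeta/2$. Since the steps are small, $l\ge k_0+2Q$, and all the delayed angles in (21) satisfy $|\eta-\eta_+|\le\zeta$.

By (19) and (21), $V_+$ increases by at most $\varepsilon$ between time $l$ and the exit. But it must increase by at least $\zeta/2-\zeta/5$, a contradiction. The function $V_-$ excludes an exit through $\eta\le\eta_-$ in the same way.

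For an exit through $\|\boldsymbol y\|\ge\zeta'$, use $V_0$ and the last earlier time with $\|\boldsymbol y\|\le3\zeta'/4$. The delayed values of $\|\boldsymbol y\|$ are at least $\zeta'/2$, so every summand in (21) is negative for small gains. This again gives a contradiction. The probability of an exit by time $k_1$ is therefore at most (20).

*Part (a).* For a regular gain, (20) with $k_1=\infty$ is below $1/2$ when $k_0$ is large. By Lemma 2, from every initial value the path eventually stays in $\mathcal N$ with positive probability.

On this event, the Borel–Cantelli lemma shows that, for every $\varepsilon$, (21) holds for $V_0$ and all large $l$. By (19) and $\sum\gamma_k=\infty$, we get $\liminf\|\boldsymbol y\|=0$. The same inequality excludes late upward crossings of any interval $[\alpha,2\alpha]$ with $\alpha>0$. Hence $\boldsymbol y\to\boldsymbol 0$ and $\boldsymbol q\to\boldsymbol q^\circ$.

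*Part (b).* Take $k_0=0$ and $k_1=\lfloor e^{\mu/(2\gamma)}\rfloor$ in (20), and then decrease $\mu$.

*Part (c).* Keep the same test functions. The constants in the averaging step are uniform over the perturbed models. The perturbation changes $\mathcal L_2V$ by $o(1)$. It changes $\mathcal L_1V$ by at most

$$C\delta_0\sqrt\gamma\,\|\boldsymbol y\|\le\tfrac14\delta\|\boldsymbol y\|^2+C\delta_0^2\gamma .$$

For small $\delta_0$, the summands of (21) remain negative in each of the three exit arguments, so (b) follows as before. ∎

## References

[1] M. Benaïm, Dynamics of stochastic approximation algorithms, in: Séminaire de Probabilités XXXIII, Lecture Notes in Mathematics 1709, Springer, 1999, pp. 1–68.

[2] G. Blanc, N. Gupta, G. Valiant, P. Valiant, Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process, in: Proc. COLT, 2020.

[3] A. Damian, T. Ma, J.D. Lee, Label noise SGD provably prefers flat global minimizers, arXiv:2106.06530, 2021.

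[4] J.P. Delmas, Performances analysis of a Givens parametrized adaptive eigenspace algorithm, Signal Processing 68 (1998) 87–105.

[5] B. Hajek, Cooling schedules for optimal annealing, Math. Oper. Res. 13 (1988) 311–329.

[6] G.S. Katzenberger, Solutions of a stochastic differential equation forced onto a manifold by a large drift, Ann. Probab. 19 (1991) 1587–1628.

[7] H.J. Kushner, G.G. Yin, Stochastic Approximation and Recursive Algorithms and Applications, 2nd ed., Springer, 2003.

[8] D. Lamberton, G. Pagès, P. Tarrès, When can the two-armed bandit algorithm be trusted?, Ann. Appl. Probab. 14 (2004) 1424–1454.

[9] E. Levin, J. Kileel, N. Boumal, The effect of smooth parametrizations on nonconvex optimization landscapes, arXiv:2207.03512, 2022.

[10] Z. Li, T. Wang, S. Arora, What happens after SGD reaches zero loss? A mathematical framework, arXiv:2110.06914, 2021.

[11] P. Mertikopoulos, N. Hallak, A. Kavis, V. Cevher, On the almost sure convergence of stochastic gradient descent in non-convex problems, arXiv:2006.11144, 2020.

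[12] A. Orvieto, H. Kersting, F. Proske, F. Bach, A. Lucchi, Anticorrelated noise injection for improved generalization, in: Proc. ICML, 2022.

[13] R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, Ann. Probab. 18 (1990) 698–712.

[14] O. Raimond, P. Tarrès, Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes, arXiv:2311.02978, 2023.

[15] P.A. Regalia, An adaptive unit norm filter with applications to signal analysis and Karhunen–Loève transformations, IEEE Trans. Circuits and Systems 37 (1990) 646–649.

[16] A. Shalova, A. Schlichting, M. Peletier, Singular-limit analysis of gradient descent with noise injection, arXiv:2404.12293, 2024.

[17] E. Wong, M. Zakai, On the convergence of ordinary integrals to stochastic integrals, Ann. Math. Statist. 36 (1965) 1560–1564.
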